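\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\Goal}{Goal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\loc}[1]{\mathsf{#1}}
\newcommand{\oi}{\bar{\imath}}
\newcommand{\outcome}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{On Subgame Perfect Equilibria in Turn-Based Timed Games with Time-Optimal Reachability Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subgame Perfect Equilibria in Time-Optimal Timed Games}
\institute{}
\maketitle

\begin{abstract}
In a multiplayer turn-based timed game, a player may want to reach his target (a Boolean objective) or to reach it as early as possible (a time-optimal objective). Brihaye and Goeminne showed that the constrained existence of a subgame perfect equilibrium is EXPTIME-complete when all objectives are Boolean. We prove that it is NEXPTIME-complete when both kinds are allowed. Hardness holds with two players, two clocks and no constraint. The problem remains EXPTIME-complete if the time-optimal players share one target set, or if each of them has a time bound. As in the Boolean result, Zeno plays are allowed.

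\keywords{multiplayer turn-based timed games \and time-optimal reachability \and subgame perfect equilibria \and constrained existence problem}
\end{abstract}

\section{Introduction}

\subsubsection*{Games}
A system made of several components, each with its own goal, can be modeled by a \emph{multiplayer non zero-sum game} on a graph. Its stable behaviors are then described by equilibria. A \emph{Nash equilibrium} may rest on threats that nobody would carry out. A \emph{subgame perfect equilibrium} (SPE) excludes such threats, because it requires rational play after every history. A game may have many SPEs, and the \emph{constrained existence problem} asks for one whose outcome meets given requirements.

\subsubsection*{Timed games}
When the components are subject to real-time constraints, the graph is given by a \emph{timed automaton}~\cite{AD94}, and a move consists of a delay and a transition. Brihaye and Goeminne~\cite{BG20} proved that the constrained existence problem is EXPTIME-complete in turn-based timed games with reachability objectives. Their players are \emph{Boolean}: they care whether they reach their target, but not when. In a real-time model it is natural to consider also \emph{time-optimal} players, who want to arrive as early as possible.

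The proof in~\cite{BG20} replaces the timed game by its finite region game. This step fails with a single time-optimal player. Suppose that his only move leads to his target and has the guard $c>0$. He can always gain by halving his delay, so there is no SPE, whereas the region game has one. To our knowledge, even the decidability of the problem with time-optimal players was open.

\subsubsection*{Main contributions and organization of the paper}
We determine the complexity of the constrained existence problem for turn-based timed games in which each player is Boolean or time-optimal. The constraint prescribes an interval for the arrival date of each player. As in~\cite{BG20}, strategies are pure, constants are written in binary, Zeno plays are allowed, and the numbers of players and clocks are part of the input. We assume that no reachable state is blocked.
\begin{itemize}
\item The problem is NEXPTIME-complete (Theorem~\ref{thm:main}). Deciding whether any SPE exists is already NEXPTIME-hard with two players and two clocks.
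\item It is EXPTIME-complete when all time-optimal players have the same target set, in particular when there is at most one of them (Theorem~\ref{thm:main}). The main theorem of~\cite{BG20} is the case where there is none and the constraint only says who wins and who loses.
\item It is EXPTIME-complete when every time-optimal player has a time bound after which a visit to his target no longer counts (Theorem~\ref{thm:bounded}). Boolean players may have time bounds too. This covers the time-bounded variant for which a decidability argument is outlined in~\cite[Section~5.4]{BG20}.
\end{itemize}

In Section~\ref{sec:char} we characterize SPE outcomes by a greatest fixpoint, which assigns deadlines to the players. In Section~\ref{sec:deadlines} we show that, in a timed game, this fixpoint is described by one integer and a little finite data per region. The main step bounds these integers without following the iteration that leads to the fixpoint: if there were a large gap between two of them, all deadlines above the gap could be lifted. The bound is exponential when the time-optimal players have one target set, and doubly exponential in general. In Section~\ref{sec:appl} we show how to verify such a description in time polynomial in its bit-length, and we derive the upper bounds. For the lower bound, two players generate a doubly exponential deadline, below which a cycle of threats selects a date that encodes an exponentially long truth assignment. The longer proofs are in the appendices.

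\subsubsection*{Related works}
On finite graphs, the constrained existence of an SPE is PSPACE-complete when each player minimizes the number of steps to his target~\cite{BBGRB20}. It is NP-complete for parity objectives~\cite{BRB22}, and EXPTIME-complete for $\omega$-recognizable preferences~\cite{BGMR26}, which distinguish finitely many payoffs. These results do not deal with dense time. Our characterization adapts the extended game and the labeling technique of~\cite{BBGRB20}, also used in~\cite{BG20}; earlier fixpoint constructions appear in~\cite{FKMSSV10,BBMR15}.

For timed games, Nash equilibria with Boolean reachability objectives are studied in~\cite{BBM10}. Zero-sum time-optimal games were introduced in~\cite{AM99} and shown to be EXPTIME-complete in~\cite{JT07}. On each region, our deadlines have the same shape as the \emph{simple functions} of these two papers. We obtain this shape from the \emph{timed automorphisms} of~\cite{BL12,CLP20}.

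Our lower bound uses three known devices. The first is the encoding of assignments by residues modulo primes~\cite{SM73}; see~\cite{QSW17,DL26} for lower bounds on timed automata that also rest on doubly exponential dates. The second is the storage of a bounded counter in two clocks~\cite{HOW12}. The third is the customary protocol in which one player makes claims that the other may challenge.

\section{Preliminaries}

\subsubsection*{Turn-based games}
We write $\Rb=\R\cup\{\infty\}$. An \emph{arena} consists of a possibly uncountable directed graph $(V,E)$, a finite set $\Pi$ of players, a partition $(V_i)_{i\in\Pi}$ of $V$, and a \emph{date} function $t:V\to\R$ that does not decrease along edges. Player~$i$ \emph{owns} the vertices of $V_i$, and $\Succ(v)$ is the set of successors of $v$. A \emph{play} is an infinite path $\rho=\rho_0\rho_1\ldots$, and $\rho_{<k}$, $\rho_{\le k}$, $\rho_{\ge k}$ denote its prefixes and suffixes.

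A \emph{game} $\G$ is an arena in which each player~$i$ has a \emph{target set} $F_i\subseteq V$ and is declared \emph{Boolean} or \emph{time-optimal}. In an \emph{initialized game} $(\G,v_0)$, every vertex reachable from $v_0$ is assumed to have a successor, and a \emph{history} is a finite path from $v_0$.

The \emph{arrival date} $T_i(\rho)$ is the date of the first vertex of $\rho$ in $F_i$, or $\infty$ if there is none. Player~$i$ \emph{wins} $\rho$ if $T_i(\rho)<\infty$. The \emph{profile} of $\rho$ is $T(\rho)=(T_i(\rho))_{i\in\Pi}$. For $x,y\in\Rb$, we write $x\preceq_i y$ when $x$ is at least as good as $y$ for Player~$i$. If he is time-optimal, this means $x\le y$. If he is Boolean, it means that $x<\infty$ or $y=\infty$. In both cases $x\le y$ implies $x\preceq_i y$.

\subsubsection*{Subgame perfect equilibria}
A \emph{strategy} $\sigma_i$ maps each history ending in a vertex $v\in V_i$ to a successor of $v$. Given a strategy profile $\sigma=(\sigma_i)_{i\in\Pi}$ and a history $h$, let $\outcome{\sigma}{h}$ be the play that begins with $h$ and then follows $\sigma$. We call $\outcome{\sigma}{v_0}$ the \emph{outcome} of $\sigma$. We say that $\sigma$ is an \emph{SPE} if
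\[
T_i(\outcome{\sigma}{h})\preceq_i T_i(\outcome{\sigma'_i,\sigma_{-i}}{h})
\]
for every history $h$, every player $i$ and every strategy $\sigma'_i$ of that player.

\subsubsection*{Studied problem}
We constrain each arrival date by an interval.

\begin{definition}[Constrained existence problem]
The input is an initialized game and, for each player~$i$, an interval $J_i\subseteq[0,\infty]$ whose endpoints, included or not, lie in $\N\cup\{\infty\}$. The question is whether some SPE has an outcome $\rho$ with $T_i(\rho)\in J_i$ for all $i$.
\end{definition}

The constraints of~\cite{BG20} correspond to the intervals $[0,\infty)$, $\{\infty\}$ and $[0,\infty]$.

\section{SPE in a game and its extension}
\label{sec:char}

This section applies to arbitrary games. We first record in the vertices who has already arrived. We then describe the profiles of SPE outcomes.

\subsection{Extended game}

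\begin{definition}[Extension]
An \emph{extension} of $(\G,v_0)$ is a game $\X$ with the same players, whose target sets are closed under successors, together with a map $e$ from the histories of $(\G,v_0)$ to the vertices of $\X$. For each history $h$ with last vertex $v$, we require that: (i) $e(h)$ has the owner and the date of $v$; (ii) $e(h)$ is in the target set of Player~$i$ if and only if $h$ visits $F_i$; (iii) $\Succ(e(h))=\{e(hu)\mid u\in\Succ(v)\}$.
\end{definition}

For a vertex $v$ of $\X$, let $I(v)$ be the set of players whose target set contains $v$. The \emph{standard extension} maps a history to its last vertex paired with the set of players who have arrived along it.

\subsection{Outcome characterization}

Let $v$ be a vertex of $\X$ with owner $i$. If $i\notin I(v)$, let $\preceq_v$ be $\preceq_i$. If $i\in I(v)$, let $x\preceq_v y$ hold for all $x,y$.

\begin{definition}[Labeling, consistent play]
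A \emph{labeling} $\lambda$ assigns to each vertex $v$ of $\X$ a set $\lambda(v)\subseteq\Rb$ that is downward closed for $\preceq_v$. A play $\rho$ is \emph{$\lambda$-consistent} if $T_i(\rho)\in\lambda(\rho_k)$ whenever Player~$i$ owns $\rho_k$.
\end{definition}

One may replace $T_i(\rho)$ by $T_i(\rho_{\ge k})$ in this definition: either the two dates are equal, or $i\in I(\rho_k)$ and the label is $\emptyset$ or $\Rb$. Hence suffixes of consistent plays are consistent. For $v$ owned by Player~$i$, define
\[
\Phi(\lambda)(v)=\left\{x\in\Rb \;\middle|\;
\begin{array}{l}\text{from each $v'\in\Succ(v)$ there is a}\\
\text{$\lambda$-consistent play $\rho$ with $x\preceq_v T_i(\rho)$}\end{array}\right\}.
\]
These are the arrival dates that Player~$i$ can be made to accept at $v$. Labelings form a complete lattice under pointwise inclusion, and $\Phi$ is monotone. By the Knaster--Tarski theorem, $\Phi$ has a greatest fixpoint $\lambda^*$, and $\lambda\subseteq\Phi(\lambda)$ implies $\lambda\subseteq\lambda^*$. Taking $\lambda=\lambda^*\cup\mu$, we get for every labeling $\mu$:
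\begin{equation}
\label{eq:coind}
\mu\subseteq\Phi(\lambda^*\cup\mu)\quad\Longrightarrow\quad\mu\subseteq\lambda^*.
\end{equation}

\begin{theorem}
\label{thm:char}
Let $(\X,e)$ be an extension of $(\G,v_0)$. A vector is the profile of an SPE outcome in $(\G,v_0)$ if and only if it is the profile of a $\lambda^*$-consistent play from $e(v_0)$.
\end{theorem}

The proof is in Appendix~\ref{app:char}.

\section{Deadlines in timed games}
\label{sec:deadlines}

We now define timed games and show that their labeling $\lambda^*$ has a finite description, whose size we bound. The proofs not given here are in Appendix~\ref{app:deadlines}.

\subsection{Timed automata and timed games}

A \emph{timed automaton} $\Aut$ has a finite set $L$ of locations, an initial location $\ell_0$, a finite set $C$ of clocks, and finitely many transitions $(\ell,\gamma,Y,\ell')$. Here $Y\subseteq C$ is the set of clocks to be reset. The \emph{guard} $\gamma$ is a conjunction of conditions $c\diamond k$ with $c\in C$, $k\in\N$ and $\diamond\in\{<,\le,=,\ge,>\}$. Let $M$ be the largest of $1$ and the constants in the guards. We assume that the locations are partitioned among the players, and that each player~$i$ has a set $\Goal_i\subseteq L$ and is declared Boolean or time-optimal.

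\begin{definition}[Timed game]
The vertices of the \emph{timed game} $\G_\Aut$ are the triples $(\ell,\nu,t)$, where $\ell\in L$, $\nu:C\to\R_{\ge0}$ is a clock valuation and $t$ is the date. For each transition $(\ell,\gamma,Y,\ell')$ and each delay $d\ge0$ such that $\nu+d$ satisfies $\gamma$, there is an edge to $(\ell',\nu',t+d)$, where $\nu'$ is $0$ on $Y$ and agrees with $\nu+d$ elsewhere. A vertex has the owner of its location, and lies in $F_i$ if its location lies in $\Goal_i$. The initial vertex is $(\ell_0,\mathbf{0},0)$.
\end{definition}

\begin{remark}
\label{rem:source}
The vertices in~\cite{BG20} carry no date. For Boolean players and win/lose constraints this makes no difference. Indeed, equality up to the date is a bisimulation equivalence that respects owners and target sets. By~\cite[Theorem~1]{BG20}, the quotient by such an equivalence preserves the sets of winners of SPE outcomes.
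\end{remark}

We use an extension $\X_\Aut$ that stores the dates of recent resets. Its vertices are all tuples $v=(\ell,I,t,r)$ with
\[
\{i\mid\ell\in\Goal_i\}\subseteq I\subseteq\Pi,\qquad t\in\R,\qquad r:C\to[t-M,t]\cup\{\bot\}.
\]
The value of clock $c$ is $t-r(c)$, and $r(c)=\bot$ means that this value exceeds $M$. An edge is given by a date $t'\ge t$ and a transition $(\ell,\gamma,Y,\ell')$ whose guard holds at date $t'$. It leads to $(\ell',I',t',r')$, where $I'=I\cup\{i\mid\ell'\in\Goal_i\}$ and $r'(c)=t'$ for $c\in Y$. For $c\notin Y$, we let $r'(c)=r(c)$ if $r(c)\in[t'-M,t']$, and $r'(c)=\bot$ otherwise. With $I(v)=I$ and the evident map $e$, this is an extension of $\G_\Aut$.

We add a dummy clock $c_0$ with $r(c_0)=t$. The real numbers among the $r(c)$, for $c\in C\cup\{c_0\}$, are the \emph{stamps} of $v$.

\subsection{Regions and regular labelings}

A \emph{timed automorphism}~\cite{BL12,CLP20} is an increasing bijection $f:\R\to\R$ such that $f(x+1)=f(x)+1$ for all $x$. These maps form a group $\Gamma$, which contains the translations. We set $f(\infty)=\infty$, $f(\bot)=\bot$ and $f(\ell,I,t,r)=(\ell,I,f(t),f\circ r)$, and we write $v+d$ for the translate of $v$ by $d$. A \emph{region} is an orbit of $\Gamma$ on the vertices of $\X_\Aut$. These are the regions of~\cite{AD94}, enriched with $I$ and described through stamps.

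\begin{lemma}
\label{lem:auto}
\begin{enumerate}
\item Each $f\in\Gamma$ maps edges to edges, and $T_i(f(\rho))=f(T_i(\rho))$.
\item If two finite tuples of reals satisfy $\lfloor x_a-x_b\rfloor=\lfloor y_a-y_b\rfloor$ for all $a,b$, then some $f\in\Gamma$ maps each $x_a$ to $y_a$. So the number of regions is at most $N=|L|\,2^{|\Pi|+|C|}(2M+1)^{(|C|+1)^2}$.
\item Given an integer $D\ge1$ and $p$ reals, some $f\in\Gamma$ fixes $\frac1D\Z$ pointwise and maps these reals into $\frac{1}{D(p+1)}\Z$.
\item If $f\in\Gamma$ and $f(a)\ge a+1$, then $f(x)\ge x$ for all $x$, and $f^p(a)\ge a+p$ for all $p\in\N$.
\item If $v'\in\Succ(v)$ and both $t(v')$ and $t(v')+d$ exceed $t(v)+M$, then $v'+d\in\Succ(v)$.
\end{enumerate}
\end{lemma}

\begin{definition}[Regular labeling]
A labeling $\lambda$ of $\X_\Aut$ is \emph{regular with bound $K\in\N$} if each nonempty label $\lambda(v)$ contains $t(v)$ and, on each region, one of the following holds.
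\begin{itemize}
\item The label is constant, equal to $\emptyset$, $\R$ or $\Rb$.
\item There are $c\in C\cup\{c_0\}$ with $r(c)\neq\bot$, an integer $0\le k\le K$, and a relation $\lhd\in\{<,\le\}$, such that $\lambda(\ell,I,t,r)=\{x\mid x\lhd r(c)+k\}$ throughout the region.
\end{itemize}
A label of the second kind is a \emph{deadline}, and $k$ is its \emph{constant}.
\end{definition}

A deadline can only occur when the owner is time-optimal and has not yet arrived. Its endpoint lies between $t(v)+k-M$ and $t(v)+k$. The label $\R$ requires the owner to win, at any date.

A regular labeling is \emph{invariant}: $\lambda(f(v))=f(\lambda(v))$ for all $f\in\Gamma$. So $\Gamma$ preserves its consistent plays. Call a successor $v'$ of $v$ \emph{near} if $t(v')\le t(v)+M+1$.

\begin{remark}
\label{rem:near}
If $\lambda$ is regular, it suffices to consider near successors in the definition of $\Phi(\lambda)$. By Lemma~\ref{lem:auto}(5), any other successor is a forward translate of a near one, and a forward translation does not decrease arrival dates.
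\end{remark}

\begin{proposition}
\label{prop:regular}
The labeling $\lambda^*$ of $\X_\Aut$ is regular, with some bound.
\end{proposition}

\begin{proof}
For $f\in\Gamma$, the map that sends $\lambda$ to $v\mapsto f(\lambda(f^{-1}(v)))$ is an automorphism of the lattice of labelings. It commutes with $\Phi$ by Lemma~\ref{lem:auto}(1). It therefore fixes $\lambda^*$, which is thus invariant.

If $\lambda^*(v)\ne\emptyset$, then each successor of $v$ starts a consistent play. The arrival dates of such a play are at least $t(v)$, so $t(v)\in\lambda^*(v)$.

Suppose that $\lambda^*(v)$ is none of $\emptyset,\R,\Rb$. Then it is a half-line with a finite endpoint $a\ge t(v)$. By invariance, every $f\in\Gamma$ that fixes the stamps of $v$ fixes $a$. If $a$ were not congruent to a stamp modulo $1$, Lemma~\ref{lem:auto}(2) would give such an $f$ with $f(a)=a+\varepsilon$ for a small $\varepsilon>0$. Hence $a=r(c)+k$ for some $c$ and some integer $k\ge0$. Invariance carries the description of $\lambda^*(v)$ to the whole region of $v$, and there are finitely many regions. \qed
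\end{proof}

\subsection{Size of the deadlines}

Let $q$ be the number of distinct sets $\Goal_i$ among the time-optimal players, with $q=1$ if there is no such player. We set
\[
W=(N+1)(M+2),\qquad g(K)=qK+(q+1)W+M+2.
\]
The next two lemmas lengthen and shorten consistent plays.

\begin{lemma}
\label{lem:stretch}
Let $\lambda$ be regular with bound $K$. Let $\rho$ be a $\lambda$-consistent play from $v$ with $t(v)+qK+(q+1)W<T_i(\rho)<\infty$. Then there are $\lambda$-consistent plays from $v$ on which $T_i$ is arbitrarily large.
\end{lemma}

\begin{lemma}
\label{lem:shrink}
Let $\lambda$ be regular, let $\rho$ be a $\lambda$-consistent play from $v$, and let $U\ge t(v)$. There is a $\lambda$-consistent play $\rho'$ from $v$ such that, for each player~$j$, we have $U<T_j(\rho')\le U+W$ if $U<T_j(\rho)<\infty$, and $T_j(\rho')=T_j(\rho)$ otherwise.
\end{lemma}

\begin{corollary}
\label{cor:lift}
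If $\lambda$ is regular with bound $K$ and $t(v)+g(K)\in\Phi(\lambda)(v)$, then $\R\subseteq\Phi(\lambda)(v)$.
\end{corollary}

\begin{proof}
This follows from downward closure unless the owner $i$ of $v$ is time-optimal and $i\notin I(v)$. In that case each near successor $v'$ starts a consistent play with $T_i\ge t(v)+g(K)>t(v')+qK+(q+1)W$. Either $T_i=\infty$ on this play, or Lemma~\ref{lem:stretch} applies. We conclude by Remark~\ref{rem:near}. \qed
\end{proof}

\begin{proposition}
\label{prop:bound}
The labeling $\lambda^*$ is regular with bound $K^*=Nq^N(g(0)+M)$.
\end{proposition}

\begin{proof}
Fix a description of $\lambda^*$ given by Proposition~\ref{prop:regular}. It has at most $N$ constants. We claim that, for each $K\in\N$, if some constant exceeds $K$, then some constant lies in $(K,\,g(K)+M]$.

Suppose not. Let $\lambda$ be obtained from $\lambda^*$ by replacing with $\R$ every deadline whose constant exceeds $K$. Then $\lambda$ is regular with bound $K$ and strictly contains $\lambda^*$. By monotonicity,
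\[
\lambda^*=\Phi(\lambda^*)\subseteq\Phi(\lambda).
\]
So $\lambda(v)\subseteq\Phi(\lambda)(v)$ at each vertex whose label is unchanged. At any other vertex $v$, the old constant is at least $g(K)+M+1$, so $t(v)+g(K)\in\lambda^*(v)\subseteq\Phi(\lambda)(v)$. Corollary~\ref{cor:lift} gives $\lambda(v)=\R\subseteq\Phi(\lambda)(v)$. Thus $\lambda\subseteq\Phi(\lambda)$, and so $\lambda\subseteq\lambda^*$, a contradiction.

Let $k_1<k_2<\cdots$ be the distinct constants. The claim gives $k_1\le g(0)+M$ and $k_{l+1}\le qk_l+g(0)+M$. Hence $k_l\le lq^{l-1}(g(0)+M)\le K^*$. \qed
\end{proof}

Thus $K^*$ has exponentially many bits in general, and polynomially many when $q=1$.

\section{Application to the constrained existence problem}
\label{sec:appl}

We first reduce the inclusion $\lambda\subseteq\Phi(\lambda)$ to finitely many questions about consistent plays. We then state and prove the main theorem. Lemmas~\ref{lem:check} and~\ref{lem:tests} are proved in Appendix~\ref{app:appl}.

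\subsection{Checking a labeling}

Let $D=|C|+3$ and $D'=D(|\Pi|+1)$, and let $\lambda$ be regular with bound $K$.

\begin{lemma}
\label{lem:check}
Let $v$ be a vertex with stamps in $\frac1{D'}\Z$, and let $T\in(\frac1{D'}\Z\cup\{\infty\})^\Pi$. One can decide whether $T$ is the profile of a $\lambda$-consistent play from $v$, in time exponential in the size of $\Aut$ and polynomial in the bit-lengths of $K$, $v$ and $T$.
\end{lemma}

Let $U\in\N$. A \emph{query with horizon $U$} consists of a vertex $v$ and intervals $(J_j)_{j\in\Pi}$ of $\Rb$. We require that $t(v)\ge0$, and that the stamps of $v$ and the finite endpoints of the intervals lie in $\frac1D\Z$ and are at most $U$. The query is \emph{positive} if some $\lambda$-consistent play from $v$ has its profile in $\prod_jJ_j$.

\begin{lemma}
\label{lem:witness}
If a query is positive, then it is so by a play whose finite arrival dates lie in $\frac1{D'}\Z\cap[0,U+W]$.
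\end{lemma}

\begin{proof}
Lemma~\ref{lem:shrink} makes the finite arrival dates at most $U+W$ and keeps them in their intervals. Lemma~\ref{lem:auto}(3) then moves them into $\frac1{D'}\Z$ by an automorphism that fixes $v$, the endpoints and $U+W$. \qed
\end{proof}

A \emph{test} is a pair $(v,v')$ such that $t(v)=0$, $\lambda(v)\neq\emptyset$, $v'$ is a near successor of $v$, and all stamps of $v$ and $v'$ lie in $\frac1D\Z$. Let $x_v$ be the largest element of $\lambda(v)$ in the finite set $(\frac1D\Z\cap[0,g(K)])\cup\{\infty\}$. It exists because $0\in\lambda(v)$. The test \emph{succeeds} if some $\lambda$-consistent play $\rho$ from $v'$ satisfies $x_v\preceq_vT_i(\rho)$, where $i$ owns $v$. There are exponentially many tests, and each one is a query with horizon $g(K)$.

\begin{lemma}
\label{lem:tests}
We have $\lambda\subseteq\Phi(\lambda)$ if and only if all tests succeed.
\end{lemma}

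\subsection{Complexity results}

\begin{proposition}
\label{prop:det}
Given an integer $K$ in binary such that $\lambda^*$ is regular with bound $K$, the constrained existence problem can be solved in time exponential in the size of the input and the bit-length of $K$.
\end{proposition}

\begin{proof}
We answer a query by trying all profiles allowed by Lemma~\ref{lem:witness}, using Lemma~\ref{lem:check}. There are at most $(D'(U+W)+2)^{|\Pi|}$ of them.

On a given region, the labels allowed in a regular labeling with bound $K$ form a chain: they are comparable at one vertex, and they are invariant. The chain has at most $2(|C|+1)(K+1)+3$ elements.

Start with $\lambda=\Rb$ everywhere. While some test $(v,v')$ fails, replace the label on the region of $v$ by its predecessor in the chain. This preserves $\lambda^*\subseteq\lambda$. Indeed, the failure shows that $x_v\notin\Phi(\lambda)(v)\supseteq\lambda^*(v)$, so the label of $\lambda^*$ on this region is strictly lower in the chain. After exponentially many steps all tests succeed, and then $\lambda=\lambda^*$ by Lemma~\ref{lem:tests}. By Theorem~\ref{thm:char}, it remains to answer the query formed by $e(v_0)$ and the input intervals. \qed
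\end{proof}

\begin{theorem}
\label{thm:main}
Consider turn-based timed games with Boolean and time-optimal players.
\begin{enumerate}
\item The constrained existence problem is NEXPTIME-complete. It is NEXPTIME-hard even with two players, two clocks and $J_1=J_2=[0,\infty]$.
\item It is EXPTIME-complete when all time-optimal players have the same target set, and in particular when there is at most one time-optimal player.
\end{enumerate}
\end{theorem}

NEXPTIME-hardness is proved in Appendix~\ref{app:hard}. EXPTIME-hardness holds without time-optimal players, by~\cite[Theorem~3]{BG20} and Remark~\ref{rem:source}.

\begin{proof}[of the upper bounds]
In case~2 we have $q=1$, so $K^*$ has polynomially many bits, and Propositions~\ref{prop:bound} and~\ref{prop:det} apply.

In case~1, guess a regular labeling $\lambda$ with bound $K^*$. Its description has at most $N$ constants, each with exponentially many bits. For each test, and for the query formed by $e(v_0)$ and the input intervals, guess a profile as in Lemma~\ref{lem:witness}. Check that it lies in the required intervals, and verify it by Lemma~\ref{lem:check}. All this takes exponential time.

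If all checks succeed, then $\lambda\subseteq\Phi(\lambda)$ by Lemma~\ref{lem:tests}, so $\lambda\subseteq\lambda^*$. The play that makes the last query positive is therefore $\lambda^*$-consistent, and Theorem~\ref{thm:char} gives the required SPE. Conversely, if such an SPE exists, the guess $\lambda=\lambda^*$ is allowed by Proposition~\ref{prop:bound} and makes all these queries positive. \qed
\end{proof}

\subsection{Time-bounded reachability, Zenoness and open cases}

\paragraph{Time-bounded reachability.}
Giving Player~$i$ a \emph{time bound} $\mathit{TB}_i\in\N$, written in binary, means that an arrival date above $\mathit{TB}_i$ is replaced by $\infty$, both in his preference and in the constraint.

\begin{theorem}
\label{thm:bounded}
If every time-optimal player has a time bound, while each Boolean player may or may not have one, the constrained existence problem is EXPTIME-complete.
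\end{theorem}

\begin{proof}
Hardness is again that of~\cite{BG20}. For the upper bound, add a clock $z$ that is never reset. Split each transition by guards on $z$, so that the new location records the set $S$ of players whose bound, if any, is not exceeded. There are at most $|\Pi|+1$ such sets. Put $(\ell,S)$ in the target of Player~$i$ when $\ell\in\Goal_i$ and $i\in S$. This gives an equivalent instance of polynomial size without time bounds. Its constant $M$ is at least each $\mathit{TB}_i$.

Let $\lambda^*(v)$ be a deadline, with owner $i$. Since $\infty\notin\lambda^*(v)$, there is a successor of $v$ from which Player~$i$ wins every consistent play. He can only arrive while $z\le\mathit{TB}_i$, hence by date $t(v)+M$. So the endpoint of the deadline is at most $t(v)+M$, and its constant is at most $2M$. Proposition~\ref{prop:det} applies with $K=2M$. \qed
\end{proof}

\paragraph{Zenoness and open cases.}
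Time diverges along every play of the games built in Appendix~\ref{app:hard}, so NEXPTIME-hardness does not come from Zeno plays. Our upper bounds concern the semantics in which such plays are allowed; we have not treated semantics that penalize a player for blocking time. We also leave open the exact complexity with one clock.

\appendix

\section{Proofs of Section~\ref{sec:char}}
\label{app:char}

We prove the two implications of Theorem~\ref{thm:char} in turn.

\subsubsection*{From an SPE to a consistent play}
Let $\sigma$ be an SPE. For a history $h$, let $h=h_0,h_1,\ldots$ be the successive histories obtained by following $\sigma$, and let $\rho^h=e(h_0)e(h_1)\ldots$. For $v$ owned by Player~$i$, define
\[
\lambda(v)=\{x\mid x\preceq_vT_i(\rho^h)\text{ for some history $h$ with }e(h)=v\}.
\]
Each $\rho^h$ is $\lambda$-consistent, since $\rho^h_{\ge k}=\rho^{h_k}$.

Let $x\in\lambda(v)$ be witnessed by $h$, and let $v'=e(hu)$ be any successor of $v$. We have $T_i(\rho^h)\preceq_vT_i(\rho^{hu})$. This is trivial if $i\in I(v)$. Otherwise it says that Player~$i$ does not gain by moving to $u$ after $h$ and then following $\sigma_i$. Thus $x\in\Phi(\lambda)(v)$. It follows that $\lambda\subseteq\lambda^*$. So $\rho^{v_0}$ is $\lambda^*$-consistent, and it has the profile of $\outcome{\sigma}{v_0}$.

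\subsubsection*{From a consistent play to an SPE}
Let $\rho$ be a $\lambda^*$-consistent play from $e(v_0)$. By induction on histories we define $\sigma$, together with a $\lambda^*$-consistent play $\rho^h$ from each $e(h)$. We start with $\rho^{v_0}=\rho$. Suppose that $\rho^h$ is defined and that Player~$i$ moves after $h$. Choose $u$ with $e(hu)=\rho^h_1$, and set $\sigma_i(h)=u$ and $\rho^{hu}=\rho^h_{\ge1}$. For each other move $u'$, since $T_i(\rho^h)\in\Phi(\lambda^*)(e(h))$, we can choose a consistent play $\rho^{hu'}$ from $e(hu')$ with
\begin{equation}
\label{eq:punish}
T_i(\rho^h)\preceq_{e(h)}T_i(\rho^{hu'}).
\end{equation}
By construction, following $\sigma$ from $h$ produces $\rho^h$ in $\X$.

Suppose that Player~$i$ has a profitable deviation after $h$. Then $h$ does not visit $F_i$, and the deviating play does. Let $h=h_0,\ldots,h_k$ be the prefixes of the deviating play from $h$ up to its first visit to $F_i$. For $l<k$, we have $T_i(\rho^{h_l})\preceq_iT_i(\rho^{h_{l+1}})$. Indeed, the two dates are equal if the move follows $\sigma$, and otherwise the move is made by Player~$i$ and~\eqref{eq:punish} applies. Hence $T_i(\outcome{\sigma}{h})=T_i(\rho^{h_0})\preceq_iT_i(\rho^{h_k})$. The last term is the arrival date of the deviating play, so the deviation is not profitable. Thus $\sigma$ is an SPE, and its outcome has profile $T(\rho)$. \qed

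\section{Proofs of Section~\ref{sec:deadlines}}
\label{app:deadlines}

\subsection{Proof of Lemma~\ref{lem:auto}}

\begin{enumerate}
\item Edges are defined by comparisons $x\diamond y+k$ with $k\in\Z$. Such a comparison is equivalent to $f(x)\diamond f(y)+k$.
\item For $k,l\in\Z$, we have $x_a+k\ge x_b+l$ if and only if $\lfloor x_a-x_b\rfloor\ge l-k$. So $x_a+k\mapsto y_a+k$ is well defined and increasing. Linear interpolation extends it to an element of $\Gamma$. A region is therefore determined by $\ell$, $I$, the set of clocks with $r(c)=\bot$, and the integer parts of the differences of stamps, which lie in $[-M,M]$.
\item Let $\theta_1<\theta_2<\cdots$ be the distinct nonzero fractional parts of the numbers $Dx$, where $x$ ranges over the given reals. Take $f_0\in\Gamma$ with $f_0(0)=0$ and $f_0(\theta_a)=a/(p+1)$, and let $f(x)=f_0(Dx)/D$.
\item If $a+k\le x\le a+k+1$ with $k\in\Z$, then $f(x)\ge f(a)+k\ge x$. The second assertion follows by induction from $f(a+p)=f(a)+p\ge a+p+1$.
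\item After any delay above $M$, all clocks exceed $M$, so the same guards hold. After the transition, each $r'(c)$ is the new date or $\bot$, according to whether $c$ is reset or not. \qed
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:stretch}}

Write $t_a=t(\rho_a)$ and $T_j=T_j(\rho)$. For each time-optimal player $j\notin I(v)$ who wins $\rho$, call $[T_j-K,T_j]$ his \emph{window}. Two such players with the same target set have the same window, so there are at most $q$ windows. If $\rho_a$ carries a deadline and has owner $j$, then $t_a\le T_j\le t_a+K$, so $t_a$ lies in the window of $j$.

Removing the windows from $(t(v),T_i)$ leaves at most $q+1$ open intervals, of total length more than $(q+1)W$. One of them, say $J$, is longer than $W$. No vertex of $\rho$ with date in $J$ carries a deadline. Moreover:
\begin{quote}
$(*)$ if $\theta\in J$, and a vertex of $\rho$ with owner $j$ and date at most $\theta$ carries a deadline, then $T_j<\theta$.
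\end{quote}
Indeed, the window of $j$ contains both that date and $T_j$, but not $\theta$.

The two constructions below keep the set of winners and only use regions visited by $\rho$. So the labels that are not deadlines remain satisfied, and we only check the deadlines.

\paragraph{First case: there is a position $a$ such that $t_{a+1}-t_a>M$ and $[t_a,t_{a+1}]$ contains some $\theta\in J$.}
For $d\ge0$, the sequence $\rho_{\le a}(\rho_{\ge a+1}+d)$ is a play by Lemma~\ref{lem:auto}(5). By $(*)$, the owner of any deadline in $\rho_{\le a}$ arrives within $\rho_{\le a}$, so that deadline is still met. The suffix is consistent by invariance. Since $T_i>\theta\ge t_a$, Player~$i$ now arrives at date $T_i+d$.

\paragraph{Second case: there is no such position.}
Then each closed subinterval of $J$ of length $M$ contains some $t_a$. As $J$ is longer than $W$, it contains $N+1$ dates of $\rho$ that are pairwise at least $1$ apart. Two of the corresponding positions $a<b$ are in the same region. Take $f\in\Gamma$ with $f(\rho_a)=\rho_b$, and let $\pi=\rho_a\ldots\rho_{b-1}$. For each $p\ge1$,
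\[
\rho_{<a}\;\pi\;f(\pi)\cdots f^{p-1}(\pi)\;f^p(\rho_{\ge a})
\]
is a play. By $(*)$ with $\theta=t_a$, the deadlines in $\rho_{<a}$ are met within $\rho_{<a}$. The copies of $\pi$ carry no deadline, and the final part is consistent by invariance. Since $i\notin I(\rho_a)$, Player~$i$ arrives no earlier than $f^p(t_a)$, which is at least $t_a+p$ by Lemma~\ref{lem:auto}(4). \qed

\subsection{Proof of Lemma~\ref{lem:shrink}}

We may assume that some finite $T_j(\rho)$ exceeds $U$. The vertices of $\rho$ with date at most $U$ then form a finite nonempty prefix. Let $\mathcal P$ be the set of $\lambda$-consistent plays that have the same winners as $\rho$, begin with this prefix, and have all later dates above $U$. For $\rho'\in\mathcal P$, let $z$ be the first position at which all winners have arrived, and write $t_a=t(\rho'_a)$. It suffices to find $\rho'\in\mathcal P$ with $t_z\le U+W$.

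Choose $\rho'\in\mathcal P$ with $z$ minimal. For $a=0,\ldots,z-1$ in turn, if $t_{a+1}>\max(t_a,U)+M+1$, translate $\rho'_{\ge a+1}$ backwards until equality holds. The result is a play by Lemma~\ref{lem:auto}(5). It is consistent: the translated suffix is consistent by invariance, and the earlier labels remain satisfied because no arrival date increases. So we stay in $\mathcal P$, with the same $z$.

Now each closed subinterval of $(U,t_z]$ of length $M+1$ contains some $t_a$ with $a\le z$. Suppose that $t_z>U+W$. Then we can pick $N+1$ of these dates that are pairwise at least $1$ apart. So there are positions $a<b\le z$ in the same region, with $U<t_a\le t_b-1$. Take $f\in\Gamma$ with $f(\rho'_a)=\rho'_b$, and consider the play $\rho'_{<a}\,f^{-1}(\rho'_{\ge b})$. It has the same winners. By Lemma~\ref{lem:auto}(4), $f^{-1}(x)\le x$ for all $x$, so no arrival date increases. As above, this play is in $\mathcal P$. This contradicts the minimality of $z$. \qed

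\section{Proofs of Section~\ref{sec:appl}}
\label{app:appl}

\subsection{Proof of Lemma~\ref{lem:check}}

Let $I_T=\{j\mid T_j<\infty\}$, and let $t_{\max}$ be the largest of $t(v)$ and the finite $T_j$. Call a vertex $u$ with owner $j$ \emph{allowed} if $T_j\in\lambda(u)$. Call an edge $(u,u')$ \emph{allowed} if $u'$ is allowed and $T_j=t(u')$ for all $j\in I(u')\setminus I(u)$.

We reject unless $v$ is allowed, $T_j\ge t(v)$ for all $j$, and $T_j=t(v)$ for $j\in I(v)$. The question is then whether some play from $v$ uses only allowed edges and reaches a vertex $u$ with $I(u)=I_T$. The first such vertex has date $t_{\max}$.

\paragraph{The infinite part.}
If $I(u)=I_T$, an edge $(u,u')$ is allowed exactly when $I(u')=I_T$ and $\lambda(u')=\Rb$. This depends only on regions. Since regions are orbits, any path of regions lifts to a path from each vertex of its first region. So a search for reachable cycles in the region graph computes the set $Z$ of regions with $I=I_T$ from which an infinite allowed path starts. It remains to decide whether a finite allowed path leads from $v$ to a vertex with date $t_{\max}$ whose region is in $Z$.

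\paragraph{The finite part.}
Cut the time axis into \emph{slots} $[s/D',(s+1)/D')$, for $s\in\Z$. We use the region graph of~\cite{AD94} with time unit $1/D'$, with the component $I$, and with one more clock that measures the time elapsed in the current slot. This graph has exponential size. It has waiting steps and transition steps, and an edge of $\X_\Aut$ corresponds to some waiting steps followed by one transition step.

A node of this graph, together with the slot number $s$, determines how each stamp compares with each point of $\frac1{D'}\Z$. So whether a transition step completes an allowed edge depends only on its two nodes and on $s$. Let $G_s$ be the graph of the waiting steps and the allowed transition steps in slot $s$. From $G_s$ we compute the Boolean matrix $A_s$ that records which nodes at date $s/D'$ lead to which nodes at date $(s+1)/D'$, by a path ending with a waiting step.

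The graph $G_s$ changes for few values of $s$. Suppose that $u'$ has owner $j$ and carries a deadline with constant $k$, and that $T_j<\infty$. Then $u'$ is not allowed when $t(u')<T_j-k$, and it is allowed when $t(u')>T_j-k+M$. For all other vertices, being allowed depends only on the region. Finally, the condition $T_j=t(u')$ fails outside one slot. Hence $G_s=G_{s+1}$ unless $s/D'$ is within $M+1$ of a number $T_j-k$, where $k$ is $0$ or a constant of $\lambda$.

The slots therefore split into $O(|\Pi|NMD')$ computable blocks of consecutive slots, on each of which $A_s$ is constant. We compute the product of the matrices $A_s$, for $D't(v)\le s<D't_{\max}$, by repeated squaring in each block. This gives the nodes reachable at the moment when date $t_{\max}$ is attained. We accept if one of them leads to a region of $Z$ by a nonempty sequence of allowed transition steps at that date, or if the region of $v$ is itself in $Z$. The number of matrix products is linear in the number of blocks and in the bit-length of $D'(t_{\max}-t(v))$, which gives the stated bound. \qed

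\subsection{Proof of Lemma~\ref{lem:tests}}

If $\lambda\subseteq\Phi(\lambda)$, all tests succeed by the definition of $\Phi$. Conversely, assume that they all succeed. Let $v$ have owner $i$, and let $x\in\lambda(v)$. We show that $x\in\Phi(\lambda)(v)$. By translation we may assume that $t(v)=0$.

Suppose first that $x\in[0,g(K)]\cup\{\infty\}$, and let $v'$ be a near successor of $v$. Consider the stamps $r(c)$ of $v$ for $c\in C$, the date $t(v')$, and $x$ if it is finite. These are at most $|C|+2$ reals. By Lemma~\ref{lem:auto}(3), some $f\in\Gamma$ fixes $\Z$ pointwise and maps them into $\frac1D\Z$. Each stamp of $v'$ is $t(v')$ or a stamp of $v$, so $(f(v),f(v'))$ is a test. Moreover $f(x)\le x_{f(v)}$. The test provides a consistent play $\rho$ from $f(v')$ with $f(x)\preceq_{f(v)}T_i(\rho)$. Then $f^{-1}(\rho)$ is a consistent play from $v'$ with $x\preceq_vT_i(f^{-1}(\rho))$. By Remark~\ref{rem:near}, $x\in\Phi(\lambda)(v)$.

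If $x<0$, apply the first case to $0\in\lambda(v)$ and use downward closure. If $g(K)<x<\infty$, apply it to $g(K)\in\lambda(v)$ and use Corollary~\ref{cor:lift}. \qed

\section{Additional material for Section~\ref{sec:appl}: NEXPTIME-hardness}
\label{app:hard}

We start from a synchronization problem for deterministic programs. We encode it in a two-player game with one bounded counter, and we then store the counter in two clocks.

\subsection{A synchronization problem}

A \emph{bit program} has a memory of $m\ge1$ bits, with $m$ given in unary, a finite set $P$ of lines, an initial line $p_0$ and a set of accepting lines. One step at line $p$ reads the value $\beta$ of a fixed bit $b(p)\in\{0,\ldots,m-1\}$, replaces it by a bit $w(p,\beta)$, and jumps to a line $\mathit{next}(p,\beta)$. We identify memory contents with integers $0\le j<2^m$. An integer $n\ge1$ is a \emph{solution} if, for every $j$, the run from $(p_0,j)$ is at an accepting line after exactly $n$ steps.

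Let $R=|P|\,2^m$ be the number of configurations. The tuple of the current configurations of all $2^m$ runs evolves deterministically and takes at most $R^{2^m}\le2^{R^2}$ values. So the least solution, if there is one, is at most $2^{R^2}$.

\begin{lemma}
\label{lem:sync}
Deciding whether a bit program has a solution is NEXPTIME-hard.
\end{lemma}

\begin{proof}
We use a succinct version of the encoding of~\cite{SM73}. In \textsc{Succinct 3-Sat}, a circuit maps each $j<2^l$ to the $j$-th clause of a 3-CNF formula with at most $2^l$ variables. Satisfiability of this formula is NEXPTIME-complete~\cite[Chapter~20]{Pap94}.

Let an integer $z\ge1$ encode the assignment in which the $a$-th variable is true if and only if the $a$-th prime divides $z$. Every assignment has an encoding. Whether $z$ satisfies clause $j$ depends only on $z\bmod Q_j$, where $Q_j$ is the product of the primes of its variables. These primes have $O(l)$ bits and can be computed in polynomial space.

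Consider a machine that stores $j$ and a residue, initially $0$, and works in rounds. A round increments the residue modulo $Q_j$ and then evaluates clause $j$. This takes polynomial space. With a binary step counter and idle steps, each round takes the same number $\Delta$ of steps, independently of $j$ and of the residue. So we can build in polynomial time a circuit that computes the next configuration, with a flag bit that has the following property. From the initial configuration for $j$, the flag is set after $d$ iterations if and only if $d=z\Delta$ for some $z\ge1$ that satisfies clause $j$.

Evaluating the circuit and copying its output to its input is a fixed sequence of assignments $x_a:=\mathrm{NAND}(x_b,x_c)$. A bit program performs such an assignment in exactly three steps, with a constant number of lines. Our program first writes the initial values of all bits except the $l$ bits that hold the clause number. It then repeats forever the following: execute the assignments, read the flag, and pass through an idle line that is accepting exactly when the flag is set. No other line is accepting. The initialization and the loop body have fixed lengths. So there is a solution if and only if some $z\ge1$ satisfies all clauses. \qed
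\end{proof}

\subsection{A game with one counter}

Fix a bit program, and let
\[
H=m+2,\qquad \kappa=2(R^2+H),\qquad B=\kappa+1.
\]
We build a game with two time-optimal players, $1$ and $2$, and we write $\oi=3-i$. A vertex consists of a location, a counter value in $\{0,\ldots,B-1\}$ and a date. An edge between locations may require the counter to lie in an interval. It has a \emph{duration} in $\N$, which is added to the date. An edge of positive duration may also add a constant to the counter or set it to a constant.

A location is in a target set only when we say so. The location $\loc{end}$ is in both target sets and $\loc{sink}$ is in neither. Both belong to Player~2, and their only edge is a loop of duration $1$. The rest of the game has three parts.

\paragraph{The ladder.} For $i\in\{1,2\}$ there are three locations.
\begin{itemize}
\item $\loc{wait}_i$ belongs to Player~$\oi$. It has a loop of duration $1$ and an edge of duration $0$ to $\loc{pick}_i$.
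\item $\loc{pick}_i$ belongs to Player~$i$. It has an edge of duration $0$ to $\loc{late}_i$. If the counter is positive, an edge of duration $1$ decrements it and leads to $\loc{wait}_{\oi}$. If the counter is $0$, an edge of duration $1$ leads to $\loc{end}$.
\item $\loc{late}_i$ belongs to Player~$\oi$ and is in his target set. It has a loop of duration $1$ and an edge of duration $0$ to $\loc{end}$.
\end{itemize}

\paragraph{The simulator.} Here the counter holds the memory of the program.
\begin{itemize}
\item Each line $p$ is a location of Player~2 and is in his target set. It has edges of duration $0$ to the two \emph{claims} $(p,0)$ and $(p,1)$. If $p$ is accepting, it also has an \emph{exit} of duration $0$ to $\loc{end}$.
\item The claim $(p,\beta)$ belongs to Player~1. It is \emph{true} if bit $b(p)$ of the counter equals $\beta$, and \emph{false} otherwise. Player~1 may \emph{accept} it. This takes duration $2H$, adds $(w(p,\beta)-\beta)2^{b(p)}$ to the counter modulo $2^m$, and leads to $\mathit{next}(p,\beta)$. The modular addition uses at most two edges, with complementary intervals.
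\item Player~1 may instead \emph{challenge} the claim, by an edge of duration $0$. A path without choices follows, through locations of Player~2. For $b=m-1,\ldots,0$, an edge of duration $1$ tests whether the counter is at least $2^b$, and subtracts $2^b$ if so. The result for $b=b(p)$ is stored in the location. A last edge of duration $2$ leads to $\loc{end}$ if the claim was false, and to $\loc{sink}$ if it was true. A challenge thus has total duration $H$.
\item A further location $\loc{tick}$ belongs to Player~2 and is in his target set. It has a loop of duration $2H$ and an edge of duration $0$ to $\loc{end}$.
\end{itemize}

\paragraph{The cycle.} The initial location is $\loc{start}$, with counter value $0$.
\begin{itemize}
\item $\loc{start}$ belongs to Player~1. An edge of duration $m$ sets the counter to $\kappa$ and leads to $\loc{wait}_1$. Another edge of duration $m$ leads to $\loc{filter}'$. Finally, $\loc{start}$ is the first of a chain of $m$ locations of Player~1 that leads to $\loc{filter}$. The $l$-th of them has two edges of duration $1$ to the next, which add $0$ and $2^{l-1}$ to the counter.
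\item $\loc{filter}$ belongs to Player~2. It has edges of duration $0$ to $\loc{end}$ and to $\loc{back}$.
\item $\loc{back}$ belongs to Player~1. It has an edge of duration $0$ to $p_0$, and an edge of duration $1$ that sets the counter to $0$ and leads to $\loc{start}$.
\item $\loc{filter}'$ and $\loc{back}'$ are copies of $\loc{filter}$ and $\loc{back}$, with $\loc{tick}$ in place of $p_0$.
\end{itemize}

\subsection{Analysis of the game}

We work in the standard extension. We keep only the reachable triples (location, counter, $I$), and we allow all real dates, so that the game is invariant under translations. ``Consistent'' means $\lambda^*$-consistent unless another labeling is named. Let
\[
O_i(v)=\{T_i(\rho)-t(v)\mid\rho\text{ is a consistent play from }v\}\subseteq\N\cup\{\infty\}.
\]
This set does not depend on the date of $v$. We write $[\le d]$ for the label $(-\infty,t(v)+d]$ at a vertex $v$. Whenever we use~\eqref{eq:coind}, the labeling $\mu$ is empty where it is not specified.

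At $\loc{end}$, $\loc{sink}$, $\loc{late}_i$ and $\loc{tick}$ the owner has arrived. Taking $\mu=\Rb$ there in~\eqref{eq:coind} shows that all plays from these locations are consistent. In particular, $O_i(\loc{late}_i)=\N\cup\{\infty\}$ and $O_1(\loc{tick})=2H\N\cup\{\infty\}$.

Define $\alpha_{-1}=\delta_{-1}=0$ and, for $k\ge0$,
\[
\delta_k=\alpha_{k-1}+1,\qquad\alpha_k=\delta_k+\delta_{k-1}+1.
\]
Then $\alpha_0=2$, and $\alpha_k=\alpha_{k-1}+\alpha_{k-2}+3\ge2\alpha_{k-2}$ for $k\ge1$. Hence
\begin{equation}
\label{eq:cap}
\alpha_\kappa\ge2^{R^2+H+1}\ge2H\cdot2^{R^2}.
\end{equation}

\begin{lemma}
\label{lem:ladder}
At $\loc{wait}_i$ with counter value $k$ and $I=\emptyset$, we have $\max O_i=\alpha_k$ and $\max O_{\oi}=\delta_k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $u$ be the successor of $(\loc{pick}_i,k)$ other than $\loc{late}_i$. We have $\max O_i(u)=\delta_{k-1}$ and $\max O_{\oi}(u)=\alpha_{k-1}$, by induction if $k>0$ and because $u$ is at $\loc{end}$ if $k=0$. Since $\infty\in O_i(\loc{late}_i)$, the label of $(\loc{pick}_i,k)$ is $[\le1+\delta_{k-1}]$. Every consistent play from $u$ thus remains consistent when this vertex is put in front of it. So, at $(\loc{pick}_i,k)$,
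\[
\max O_i=1+\delta_{k-1},\qquad\max O_{\oi}=1+\alpha_{k-1}=\delta_k.
\]
Consequently the label of $(\loc{wait}_i,k)$ is contained in $[\le\delta_k]$. For the converse, let $\mu$ be $[\le\delta_k]$ there. Take a consistent play from $(\loc{pick}_i,k)$ on which Player~$\oi$ arrives after time $\delta_k$. It answers the move to $\loc{pick}_i$. Preceded by $(\loc{wait}_i,k)$, it is $(\lambda^*\cup\mu)$-consistent, and its translate by $1$ answers the loop. By~\eqref{eq:coind}, the label is $[\le\delta_k]$, and the same play shows that $\max O_{\oi}=\delta_k$.

A consistent play therefore leaves $\loc{wait}_i$ within time $\delta_k$, and Player~$i$ arrives within time $\delta_k+1+\delta_{k-1}=\alpha_k$. This value is attained by the consistent play that loops $\delta_k$ times at $\loc{wait}_i$, goes to $\loc{late}_i$, loops there $1+\delta_{k-1}$ times, and goes to $\loc{end}$. \qed
\end{proof}

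\begin{lemma}
\label{lem:sim}
Let $j<2^m$. At $(p_0,j)$ with $I=\{2\}$, all finite elements of $O_1$ are multiples of $H$. Moreover, for $n\in\N$, we have $2Hn\in O_1$ if and only if the run from $(p_0,j)$ is at an accepting line after $n$ steps.
\end{lemma}

\begin{proof}
Let $\mu$ be $[\le H]$ at false claims and $\Rb$ elsewhere in the simulator. From any line and any memory content, the play in which true claims are made and accepted forever is $\mu$-consistent and has $T_1=\infty$. From any claim, the play that challenges it is $(\lambda^*\cup\mu)$-consistent. So every vertex of the simulator starts a $(\lambda^*\cup\mu)$-consistent play, which is all that is required at the vertices of Player~2. At a true claim, both moves can be answered with $T_1=\infty$. At a false claim, accepting can be answered with $T_1=\infty$, and challenging makes Player~1 arrive after time $H$. By~\eqref{eq:coind}, $\mu\subseteq\lambda^*$.

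Hence, if the run is at an accepting line after $n$ steps, the play with $n$ accepted true claims followed by an exit is consistent. It gives $2Hn\in O_1$.

Conversely, the challenge shows that the label of a false claim is contained in $[\le H]$. Since accepting takes time $2H$, no consistent play accepts a false claim. So a consistent play won by Player~1 consists of some number $n$ of accepted true claims, which simulate $n$ steps of the run, followed by an exit or by a challenged false claim. He arrives after time $2Hn$ in the first case and $2Hn+H$ in the second. \qed
\end{proof}

\begin{lemma}
\label{lem:cycle}
If the program has no solution, then $O_1(\loc{start})\subseteq\{m\}$. If it has one, then $O_1(\loc{start})$ contains $m$ and an integer larger than $m$.
\end{lemma}

\begin{proof}
Let $j$ range over $\{0,\ldots,2^m-1\}\cup\{*\}$. For $j<2^m$, let $\loc{filter}_j$, $\loc{back}_j$ and $\loc{run}_j$ be the locations $\loc{filter}$, $\loc{back}$ and $p_0$ with counter value $j$. For $j=*$, let them be $\loc{filter}'$, $\loc{back}'$ and $\loc{tick}$.

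\paragraph{From a late arrival to a solution.}
No target is reached from $\loc{start}$ in time less than $m$. By Lemma~\ref{lem:ladder}, the label of $\loc{start}$ is contained in $[\le m+\alpha_\kappa]$. So $O_1(\loc{start})$ is a finite set of integers, all at least $m$. Suppose that it has a largest element $x>m$.

Fix $j$. A path of duration $m$ leads from $\loc{start}$ to $\loc{filter}_j$, and Player~1 makes all its moves. Applying $\lambda^*=\Phi(\lambda^*)$ at each move, we find $d_j\in O_1(\loc{filter}_j)$ with $m+d_j\ge x$. Take a consistent play from $\loc{filter}_j$ that realizes $d_j$. It moves to $\loc{back}_j$, because $d_j>0$. The edge from $\loc{filter}_j$ to $\loc{end}$ shows that the label of $\loc{filter}_j$ is contained in $[\le0]$. Player~2 must therefore arrive without delay, so the play continues to $\loc{run}_j$, and $d_j\in O_1(\loc{run}_j)$. The edge from $\loc{back}_j$ to $\loc{start}$ shows that the label of $\loc{back}_j$ is contained in $[\le1+x]$. Thus
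\[
x-m\le d_j\le x+1\qquad\text{for all }j.
\]
All the $d_j$ are multiples of $H$, and they lie in an interval of length $m+1<H$. So they are equal. Since $d_*$ is a positive multiple of $2H$, their common value is $2Hn$ for some $n\ge1$. By Lemma~\ref{lem:sim}, $n$ is a solution.

\paragraph{From a solution to a late arrival.}
Let $n$ be the least solution and let $d=2Hn$. Then $d\in O_1(\loc{run}_j)$ for all $j$, and $d\le\alpha_\kappa$ by~\eqref{eq:cap}. Define $\mu$ as follows:
\begin{itemize}
\item $[\le m-l+d]$ after $l$ moves along the chain, for $0\le l<m$ (the case $l=0$ is $\loc{start}$);
\item $[\le0]$ at each $\loc{filter}_j$;
\item $[\le d]$ at each $\loc{back}_j$.
\end{itemize}
Let $\pi_j$ be the play that goes directly from $\loc{start}$ to $\loc{filter}_j$, $\loc{back}_j$ and $\loc{run}_j$, and then follows a consistent play that realizes $d$. It is $(\lambda^*\cup\mu)$-consistent.

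We check that $\mu\subseteq\Phi(\lambda^*\cup\mu)$. The move from $\loc{start}$ to the ladder is answered by a play on which Player~1 arrives after time $m+\alpha_\kappa\ge m+d$. The move from $\loc{filter}_j$ to $\loc{end}$ is answered by the only play from $\loc{end}$. The move from $\loc{back}_j$ to $\loc{start}$ is answered by a translate of $\pi_j$, on which Player~1 arrives after time $1+m+d\ge d$. Every other move is answered by a translate of a suffix of some $\pi_j$, on which the owner arrives exactly at the endpoint of his label.

By~\eqref{eq:coind}, $\mu\subseteq\lambda^*$. So $\pi_*$ is consistent and gives $m+d\in O_1(\loc{start})$. The play that goes from $\loc{start}$ to $\loc{filter}'$ and then to $\loc{end}$ is consistent too, and gives $m\in O_1(\loc{start})$. \qed
\end{proof}

\subsection{From the counter to two clocks}

We use two clocks $x$ and $y$, in the manner of~\cite{HOW12}. On entering a location of the counter game, $x$ is $0$ and $y$ holds the counter value $k$. An edge of duration $0$ becomes a single transition, whose guard is $x=0$ together with the interval test on $y$.

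An edge of duration $d\ge1$ that adds $a$ to the counter, possibly with $a=0$, becomes three consecutive transitions through two new locations outside the target sets:
\begin{enumerate}
\item guard $x=0$ together with the interval test on $y$;
\item guard $y=dB-a$, with a reset of $y$;
\item guard $x=dB$, with a reset of $x$.
\end{enumerate}
Since $0\le k+a<B$, the second transition takes place when $x=dB-a-k\in[0,dB]$, and the third one leaves $y=k+a$. To set the counter to $a$, we use the guard $x=dB-a$ in the second transition instead.

All delays are forced, and there is no choice in the new locations. So the timed game from $\loc{start}$ is the counter game with durations multiplied by $B$ and with forced moves inserted. These changes do not affect which strategy profiles are SPEs. By Theorem~\ref{thm:char}, the set of times that Player~1 takes to arrive in SPE outcomes from $\loc{start}$ is $B\cdot O_1(\loc{start})$.

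Finally, add a new initial location owned by Player~1. Its only transition has guard $x>0$, resets both clocks and leads to $\loc{start}$. The automaton has two players and two clocks, and it is built in polynomial time, since $B$ has polynomially many bits. No reachable vertex is blocked. Every cycle of the counter game has positive duration, so time diverges along every play.

Suppose that the program has no solution. If an SPE existed, then by Lemma~\ref{lem:cycle} Player~1 would arrive at date $\varepsilon+mB$ after each initial delay $\varepsilon>0$. He would gain by halving his initial delay. So there is no SPE.

Suppose that the program has a solution. Let Player~1 choose the initial delay $1$, followed by an SPE from $\loc{start}$ in which he arrives after time $mB$. After any other initial delay, play an SPE from $\loc{start}$ in which he arrives after time at least $(m+1)B$. Both exist by Lemma~\ref{lem:cycle}. Since $1+mB\le(m+1)B$, no deviation is profitable, and we have an SPE.

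Thus the timed game has an SPE if and only if the program has a solution. With Lemma~\ref{lem:sync}, this completes the proof of Theorem~\ref{thm:main}. \qed

\begin{remark}
The strict guard is only used to remove the constraint. Instead of it, add to the counter game an initial location of Player~1 with two edges. One has duration $0$ and leads to $\loc{start}$. The other has duration $m+1$ and leads to a location with a loop of duration $1$ that is a target of Player~1 only. Player~2 wins every consistent play from $\loc{start}$, by Lemma~\ref{lem:ladder} and the labels of the filters. So there is an SPE in which Player~2 loses if and only if $O_1(\loc{start})$ has an element larger than $m$. Hence NEXPTIME-hardness also holds with two players, two clocks, non-strict guards and the win/lose constraints of~\cite{BG20}.
\end{remark}

\end{document}
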